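\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round,comma]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Lit}{\mathrm{Lit}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pmn}{\{-1,1\}^n}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Learning DNF Expressions from Fourier Coefficients\\ of Cube-Root Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a bounded product distribution, an $s$-term DNF expression can be approximated to accuracy $\eps$ in polynomial time from its heavy Fourier coefficients of degree $O(\log(s/\eps))$ \citep{KST09,Fel12}. This degree is the length of the longest terms that can matter. We show that a much lower degree is enough. Up to a factor of $(\log\log(1/\eps))^{2/3}$, coefficients of degree $O(\log^{2/3}s\cdot\log^{1/3}(s/\eps))$ suffice, still with inverse-polynomial precision and in polynomial time. The underlying structural result says that every function with range $[-1,1]$ that nearly matches these coefficients is close to the DNF. Its degree is optimal up to a factor of $(\log\log(1/\eps))^{2}$.

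We also remove the accuracy from the exponent in learning from random examples. We learn monotone $s$-term DNF expressions in time $\tilde O(n)\cdot s^{O(\log s)}/\eps^{1+\alpha}$ for any fixed $\alpha>0$, improving the $\tilde O(n)\cdot(s\log(s/\eps))^{O(\log(s/\eps))}$ bound of \citet{Fel12}. For general DNF expressions we obtain $n^{O(\log s)}/\eps^{1+\alpha}$ in place of $n^{O(\log(s/\eps))}$. All of these upper bounds extend to low-weight linear thresholds of terms.
\end{abstract}

\section{Introduction}

\citet{Val84} asked whether DNF expressions can be learned efficiently from random examples. Much of the work on this question assumes that the examples come from the uniform distribution, or from a product distribution whose biases are bounded away from $\pm1$. \citet{Ver90} observed that an $s$-term DNF over $n$ uniform variables can be learned to accuracy $\eps$ in time $n^{O(\log(s/\eps))}$. This is still the bound quoted in recent accounts of the problem \citep{ANPS25}.

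For monotone DNF (MDNF) expressions the influential variables can be recognized from examples, and the dependence on $n$ becomes polynomial. \citet{Ser04} used this to obtain time $\poly((s\log(ns/\eps))^{\log(s/\eps)\log(1/\eps)},n)$. \citet{Fel12} improved the dependence on the accuracy and reached $\tilde O(n)\cdot(s\log(s/\eps))^{O(\log(s/\eps))}$. To our knowledge this is the best published bound.

Polynomial time is known to be achievable when the learner has membership queries \citep{Jac97}, or when the biases are randomly perturbed \citep{KST09}. Both results can be derived from one reconstruction theorem: a DNF can be approximated from its heavy low-degree Fourier coefficients, with no other access to it. The theorem is due to \citet{KST09}. \citet{Fel12} gave a simple proof that also covers thresholds of terms. He showed that any bounded function whose coefficients of degree $O(\log(s/\eps))$ are close to those of the target is itself close to the target, and that such a function is easy to construct.

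The quantity $\log(s/\eps)$ enters all of these bounds for the same reason. Longer terms may be discarded, and shorter ones are treated exactly, at a cost of one degree, or one guess, per literal. Terms of this length can indeed matter. We show that it is nevertheless unnecessary to pay for each of their literals.

\subsection{Our Results}

In this overview let $\lambda=2+\log(1/\eps)/\log s$, so that $\log(s/\eps)=\Theta(\lambda\log s)$.

Our main result (Th.~\ref{th:reconstruct}) is that an $s$-term DNF can be $\eps$-approximated in polynomial time from its heavy Fourier coefficients of degree
$$d=O\big(\log s\cdot\lambda^{1/3}\log^{2/3}\lambda\big)\qquad\mbox{instead of}\qquad O(\log s\cdot\lambda).$$
The coefficients are needed to precision $\eps^{1+\alpha}/\poly(s)$, where $\alpha>0$ is any constant. For the uniform distribution this is polynomially finer than the precision $\Theta(\eps/s)$ used by \citet{Fel12}. The new ingredient is a structural inequality (Th.~\ref{th:structure}), which replaces Theorems 3.8 and 3.9 of that paper. For all $\eps\ge2^{-s^3}$, any such inequality requires degree $\Omega(\log s\cdot\lambda^{1/3}/\log\lambda)$, even if the coefficients are matched exactly (Th.~\ref{th:lower}).

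To prove the inequality we consider the distribution $\nu$ of the errors of a bounded function. We reweight $\nu$ by a nonnegative low-degree polynomial so that almost all terms become easy to approximate at once. The reweighting first concentrates $\nu$ near terms that span only $O(\log(s/\eps))$ variables. It then conditions on a random conjunction over these variables. The conjunction is sampled with probability governed by a small \emph{fractional power} of its mass. As a result, a term that could still be falsified in many different ways has most likely been falsified already. A term that can be falsified in only a few ways is, up to small error, a signed sum of short terms, and short terms have low-degree approximations.

One special case may be of independent interest. Every polynomial-size DNF is sign-represented, with margin $1$, by a polynomial of degree $\tilde O(n^{1/3})$ whose coefficients have total magnitude $2^{\tilde O(n^{1/3})}$ (Cor.~\ref{cor:ptf}).

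Substituting our degree bound into the MDNF algorithm of \citet{Fel12} replaces its exponent $\log(s/\eps)$ by $d$. With random examples one can do better by searching for the coefficients adaptively. We learn $s$-term MDNF in time
$$\tilde O(n)\cdot s^{O(\log s)}/\eps^{1+\alpha}$$
(Th.~\ref{th:mdnf}), and general $s$-term DNF in time $n^{O(\log s)}/\eps^{1+\alpha}$ (Th.~\ref{th:dnf}). For example, at $s=2^{\sqrt{\log n}}$ and $\eps=1/n$ the previous bound for MDNF is $n^{O(\sqrt{\log n})}$, and ours is polynomial. The exponent of $1/\eps$ is nearly optimal, since $\Omega(1/\eps)$ examples are needed to notice a single term of probability $\Theta(\eps)$.

These gains concern the dependence on $\eps$. When $\eps\ge1/\poly(s)$, our degree and our exponents have the same order as the earlier ones. For the degree this is unavoidable. We do not improve the factor $s^{O(\log s)}$.

\medskip\noindent{\bf Related work.}
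The cube root comes from a trade-off introduced by \citet{KS04}, building on \citet{Bsh96}: eliminate long terms by conditioning and approximate short terms by polynomials. They obtained threshold degree $O(n^{1/3}\log s)$. Their argument depends on the total number of variables. It also passes through a long decision list, and the resulting weights are too large for use with approximate coefficients. Our reweighting addresses both points. A related trade-off, with conditioning that depends on the distribution, was used by \citet{DKR25} for agnostic learning of disjunctions. The split by degrees in Lemma~\ref{lem:expand} is in the spirit of the container method \citep{BMS15,ST15}. Our lower bound is a product version of the construction of \citet{MP69}, in the manner of the XOR lemma of \citet{OS10}.

Finding a term as the common part of a few random examples is an idea of \citet{DDS15}. It yields one term in time $n^{O(\log s)}$, and they used it to learn DNF in time $n^{O(\log(s/\eps))}$. We apply it to the current distribution of errors, where it reveals a small superset of a term. Restricting attention to influential variables is due to \citet{Ser04}, and boosting by filtering with the logistic loss is due to \citet{BS07}.

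Among more recent papers, \citet{HK25} extend Feldman's algorithm to certain Bayesian networks, and \citet{Ghe27} learns DNF agnostically with membership queries. \citet{FG26} rule out learning MDNF with polynomially many correlational statistical queries of inverse-polynomial tolerance.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:structure} proves the structural inequality. Section~\ref{sec:construct} constructs approximating functions, first from the spectrum and then from examples. Section~\ref{sec:apps} derives the learning algorithms, and Appendix~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}

Logarithms written $\log$ are to base 2. Boolean functions map $\pmn$ to $\{-1,1\}$, with $1$ meaning true. A function is \emph{bounded} if its values lie in $[-1,1]$. For $a\in\{0,1\}^n$ put $\chi_a(x)=\prod_{a_i=1}x_i$, and let $B_d$ be the set of all $a$ with at most $d$ ones. For a polynomial $p$, let $\|p\|$ be the sum of the magnitudes of its coefficients in the basis $\{\chi_a\}$. Then $\|pq\|\le\|p\|\,\|q\|$.

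\medskip\noindent{\bf Terms and thresholds of terms.}
We identify a literal $u$ with its $\{0,1\}$-valued indicator and write $\bar u=1-u$. A set of literals $T$ is identified with the product of its elements, so $\|T\|\le1$. We write $\bar T=\{\bar u: u\in T\}$. A \emph{term} is a set of literals on distinct variables, and its length is its size.

For $W\ge2$, a Boolean function $f$ is a \emph{threshold of terms of weight $W$} if there are terms $T_i$ and reals $a_i$ with $\sum_i|a_i|\le W$ such that $p=\sum_ia_iT_i$ satisfies $f(x)p(x)\ge1$ for all $x$. We speak of \emph{integer weight} if the $a_i$ are nonzero integers, in which case there are at most $W$ terms. An $s$-term DNF has integer weight $2s+1$, by taking $p=2\sum_iT_i-1$.

We always assume $0<\eps\le1/2$. Given $W$ and $\eps$, we set
$$\lambda=2+\frac{\log(1/\eps)}{\log W},\qquad\mbox{so that}\quad W^\lambda=W^2/\eps .$$
Since $\sqrt\lambda\log\lambda=o(\lambda)$, for every fixed $\alpha>0$ we have
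\begin{equation}\label{eq:absorb}
W^{O(\sqrt\lambda\log\lambda)}\le W^{O(1)}/\eps^{\alpha}.
\end{equation}

\noindent{\bf Product distributions and the Fourier transform.}
Let $D_\mu$ be the product distribution on $\pmn$ with mean vector $\mu$, and let $\E_\mu$ and $\pr_\mu$ refer to it. Throughout, $\mu$ is \emph{$c$-bounded} for a constant $c\in(0,1]$, that is, $|\mu_i|\le1-c$ for all $i$. Thus every literal is false with probability at least $c/2$. Implicit constants may depend on $c$, and on $\alpha$ where it appears.

The functions $\phi_{\mu,a}=\prod_{a_i=1}(x_i-\mu_i)/\sqrt{1-\mu_i^2}$ are orthonormal under $D_\mu$. The Fourier coefficients of $h$ are $\hat h_\mu(a)=\E_\mu[h\phi_{\mu,a}]$, and $\hat h_\mu(B_d)$ is the vector of those of degree at most $d$. The two coefficients of $x_i$ in this basis have total magnitude $|\mu_i|+\sqrt{1-\mu_i^2}\le\sqrt2$. Hence
\begin{equation}\label{eq:basis}
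|\E_\mu[h\chi_a]|\le2^{d/2}\,\|\hat h_\mu(B_d)\|_\infty\qquad\mbox{for all }a\in B_d.
\end{equation}
For a distribution $\nu$, the notation $\nu\le K\cdot D_\mu$ means that the inequality holds at every point. We abbreviate $\E_\nu[T]$ to $\nu(T)$.

\medskip\noindent{\bf PAC learning.}
A learner is given $c,W,\eps$ and independent examples $(x,f(x))$ with $x\sim D_\mu$. It learns $f$ to accuracy $\eps$ if, with probability at least $2/3$, it outputs $h$ with $\pr_\mu[h\ne f]\le\eps$.

\medskip\noindent{\bf Two known results.}
The first is the polynomial form of the bound for small-error quantum search.

\begin{theorem}[\citealp{BCWZ99}]\label{th:and}
There is an absolute constant $C_0$ such that the following holds for all integers $t\ge1$ and all $0<\theta\le1/4$. For every term $T$ of length at most $t$ there is a polynomial $q$ in the variables of $T$, of degree at most $k=\lceil C_0\sqrt{t\log(1/\theta)}\rceil$, with $|q(x)-T(x)|\le\theta$ for all $x$.
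\end{theorem}

There are at most $\binom{t+k}{k}\le(e+et/k)^k$ monomials of degree at most $k$ in $t$ variables. Since $|q|\le2$, each coefficient of $q$ has magnitude at most $2$. Therefore
\begin{equation}\label{eq:andnorm}
\|q\|\le2(e+et/k)^k .
\end{equation}

\begin{theorem}[{\citealp[Th.~4.3]{Fel12}}]\label{th:feldman}
There is a randomized algorithm with the following guarantee for every Boolean $f$. Its input is $\mu,d,\gamma,\delta$ and a vector, given by its $O(1/\gamma^2)$ nonzero entries, that is within $\gamma$ of $\hat f_\mu(B_d)$ in $\|\cdot\|_\infty$. It runs in time $\poly(n,1/\gamma,\log(1/\delta))$. With probability at least $1-\delta$ it outputs a bounded $g$ with $\|\hat f_\mu(B_d)-\hat g_\mu(B_d)\|_\infty\le5\gamma$. The function $g$ is a polynomial of degree at most $d$ truncated to $[-1,1]$.
\end{theorem}

\section{Structural Conditions for Approximation}\label{sec:structure}

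We begin with an identity. It writes a term as a signed sum of short terms plus a remainder. Each summand of the remainder requires $j$ particular literals to be false, and we can arrange that these $j$-sets avoid any small prescribed family.

\begin{lemma}\label{lem:expand}
Let $T$ be a term, $j\ge0$ an integer and $b>0$. Let $\cH$ be a family of $j$-element subsets of $\bar T$ with $|\cH|<b^j$. Then there are a family $\cR$ of subsets of $\bar T$ and terms $M_R\subseteq T$ such that
$$T=\sum_{R\in\cR}(-1)^{|R|}\,R\cdot M_R ,$$
and every $R\in\cR$ satisfies one of the following:
\begin{enumerate}
\item $|R|<j$ and $|M_R|\le jb$;
\item $|R|=j$ and $R\notin\cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$. If $j=0$ then $\cH$ is empty, and we take $\cR=\{\emptyset\}$ and $M_\emptyset=T$.

Let $j\ge1$. Let $M$ consist of those $u\in T$ for which $\bar u$ belongs to at least $b^{j-1}$ members of $\cH$. Counting incidences gives $|M|\,b^{j-1}\le j|\cH|$, so $|M|\le jb$. List the remaining literals of $T$ as $u_1,u_2,\ldots$ and put $T_i=M\cup\{u_1,\ldots,u_{i-1}\}$. By telescoping,
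$$T=M-\sum_i\bar u_i\cdot T_i .$$
The first summand is the one with $R=\emptyset$. For each $i$, the family $\cH_i=\{R\subseteq\bar T_i: R\cup\{\bar u_i\}\in\cH\}$ has fewer than $b^{j-1}$ members, each of size $j-1$. Expand $T_i$ by the induction hypothesis for $\cH_i$, and add $\bar u_i$ to every set in that expansion. The resulting summands have the correct sign and satisfy one of the two conditions. A set obtained from $T_i$ contains $\bar u_i$ and no $\bar u_{i'}$ with $i'>i$. Hence no set occurs twice.
\end{proof}

The next lemma is the core of the argument. In it, $\lambda$ is a free parameter.

\begin{lemma}\label{lem:correlation}
There is a constant $C=C(c)$ such that the following holds for all $W,\lambda\ge2$, with
\begin{equation}\label{eq:d}
d=\big\lceil C\log W\cdot\lambda^{1/3}\log^{2/3}\lambda\big\rceil .
\end{equation}
Let $f$ be a threshold of terms of weight $W$, and let $\nu$ be a distribution with $\nu\le W^\lambda\cdot D_\mu$. Then $|\E_\nu[f\chi_a]|\ge\lambda^{-d}$ for some $a\in B_d$.
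\end{lemma}

\begin{proof}
Let $p=\sum_ia_iT_i$ represent $f$. We use the parameters
$$\ell=\lceil\log(16W)\rceil,\qquad w=\lambda\ell,\qquad L=\lceil\log(16e\lambda/c)\rceil,\qquad\theta=2^{-\ell L},$$
$$m=\lceil80\,\ell L/c\rceil,\qquad t=m+\lceil w^{2/3}m^{1/3}\rceil,\qquad\beta=4\ell/t .$$
Note that $\nu\le e^w\cdot D_\mu$.

\medskip\noindent{\bf Step 1: choosing a set of variables.}
A \emph{packing} is a collection $\cP$ of terms of length exactly $t$ on pairwise disjoint sets of variables. These need not be terms of $p$. Let $\Lit(\cP)$ be the set of all $2t|\cP|$ literals on the variables used by $\cP$, and define
$$\omega_\cP(x)=\prod_{P\in\cP}\Big(\frac1t\sum_{u\in P}u(x)\Big)^m,\qquad
Z(\cP)=\sum_{S\subseteq\Lit(\cP)}\beta^{|S|}\;\E_\nu[\omega_\cP\cdot S]^{1/L}.$$
Fix a packing that maximizes $4^{\ell|\cP|}Z(\cP)$, and write $r=|\cP|$, $\omega=\omega_\cP$ and $Z=Z(\cP)$. Comparison with the empty packing gives
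\begin{equation}\label{eq:Z}
4^{\ell r}Z\ge1 .
\end{equation}

We claim that the packing uses few variables:
\begin{equation}\label{eq:few}
rt\le8w/c .
\end{equation}
Let $F$ be the number of false literals in some $P\in\cP$. Then
$$\E_\mu[(1-F/t)^t]\le\E_\mu[e^{-F}]\le\big(1-(1-1/e)c/2\big)^t\le e^{-ct/4}.$$
Under $D_\mu$ the members of $\cP$ are independent. As $t\ge m$, Jensen's inequality yields
$$\E_\nu[\omega]\le\E_\nu[\omega^{t/m}]^{m/t}\le\big(e^w\,\E_\mu[\omega^{t/m}]\big)^{m/t}\le\exp\big(m(w/t-cr/4)\big).$$
Also $Z\le(1+\beta)^{2tr}\,\E_\nu[\omega]^{1/L}\le e^{8\ell r}\,\E_\nu[\omega]^{1/L}$. Combining this with (\ref{eq:Z}) and taking logarithms, we get
$$0\le10\ell r+\frac mL\Big(\frac wt-\frac{cr}4\Big)\le\frac mL\Big(\frac wt-\frac{cr}8\Big),$$
where the second inequality uses $10\ell\le cm/(8L)$. This proves (\ref{eq:few}).

\medskip\noindent{\bf Step 2: choosing a conjunction.}
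Draw $S\subseteq\Lit(\cP)$ with probability
$$\pi(S)=\beta^{|S|}\,\E_\nu[\omega S]^{1/L}/Z .$$
For $S$ with $\pi(S)>0$, let $\nu_S$ be the distribution proportional to $\nu\cdot\omega\cdot S$. Call a term $T$ \emph{far} if at least $t$ of its literals are outside $\Lit(\cP)$, and \emph{near} otherwise. We define what it means for $T$ to be \emph{bad} for $S$, and show that this has probability at most $2^{-\ell}$.

A far term is bad if $\nu_S(T)>\theta$. Let $P\subseteq T$ consist of $t$ literals outside $\Lit(\cP)$. Then $\cP\cup\{P\}$ is a packing, and $\omega_{\cP\cup\{P\}}\ge\omega T$ pointwise. By the maximality of $\cP$,
$$4^{-\ell}Z\ \ge\ Z(\cP\cup\{P\})\ \ge\sum_{S\subseteq\Lit(\cP)}\beta^{|S|}\,\E_\nu[\omega ST]^{1/L}\ =\ Z\cdot\E_{S\sim\pi}\big[\nu_S(T)^{1/L}\big].$$
Since $\theta^{1/L}=2^{-\ell}$, Markov's inequality shows that $T$ is bad with probability at most $2^{-\ell}$.

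For a near term put $T'=T\cap\Lit(\cP)$. If $S\cap\overline{T'}=\emptyset$, let $\cH_T(S)$ be the family of $\ell$-element sets $R\subseteq\overline{T'}$ with $\nu_S(R)\ge\theta$. Otherwise let $\cH_T(S)$ be empty. The term is bad if $|\cH_T(S)|\ge(t/\ell)^\ell$. For every $R\in\cH_T(S)$,
$$\pi(S\cup R)=\beta^\ell\,\nu_S(R)^{1/L}\,\pi(S)\ge(\beta/2)^\ell\,\pi(S).$$
The set $S\cup R$ determines the pair $(S,R)$, because $R=(S\cup R)\cap\overline{T'}$. Summing over all pairs therefore gives
$$\E_{S\sim\pi}\big[|\cH_T(S)|\big]\le(2/\beta)^\ell=2^{-\ell}(t/\ell)^\ell .$$
So a near term is also bad with probability at most $2^{-\ell}$.

It follows that the total weight $\sum|a_i|$ of the bad terms of $p$ has expectation at most $W2^{-\ell}\le1/16$. It exceeds $1/4$ with probability at most $1/4$. Moreover, by (\ref{eq:Z}),
$$\E_{S\sim\pi}\big[2^{|S|}\,\E_\nu[\omega S]^{-1/L}\big]\le(1+2\beta)^{2tr}/Z\le e^{18\ell r}.$$
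The quantity in brackets exceeds $2e^{18\ell r}$ with probability at most $1/2$, and both of its factors are at least $1$. Hence we can fix $S$ for which the bad terms have total weight at most $1/4$ and
\begin{equation}\label{eq:S}
2^{|S|}\le2e^{18\ell r},\qquad\E_\nu[\omega S]\ge(2e^{18\ell r})^{-L}.
\end{equation}

\medskip\noindent{\bf Step 3: approximating the terms.}
For each term $T$ that is not bad we construct a polynomial $q_T$ with
\begin{equation}\label{eq:qT}
\E_{\nu_S}[|T-q_T|]\le2^{-\ell}.
\end{equation}
If $T$ is far, take $q_T=0$. If $T$ is near and $S$ meets $\overline{T'}$, then $\nu_S(T)=0$, and we again take $q_T=0$.

In the remaining case, apply Lemma~\ref{lem:expand} to $T'$ with $j=\ell$, $b=t/\ell$ and $\cH=\cH_T(S)$. This gives
$$T=\sum_{R\in\cR}(-1)^{|R|}\,R\cdot\big(M_R\cup(T\setminus T')\big).$$
Drop the summands with $|R|=\ell$. Each of them has $\nu_S(R)<\theta$. In every other summand, the term $M_R\cup(T\setminus T')$ has length at most $2t$. Replace it by its $\theta$-approximation from Theorem~\ref{th:and}, and call the result $q_T$. Each summand has changed by at most $\theta$ in $L_1(\nu_S)$. By (\ref{eq:few}) we have $|T'|\le8\lambda\ell/c$, so
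$$|\cR|\le\sum_{j\le\ell}\binom{|T'|}{j}\le(8e\lambda/c)^\ell\le2^{-\ell}/\theta .$$
This proves (\ref{eq:qT}).

Put $q_T=0$ for the bad terms, and let $q=\sum_ia_iq_{T_i}$. Then $\E_{\nu_S}[|p-q|]\le1/4+W2^{-\ell}\le1/2$. As $fp\ge1$, we have $\E_{\nu_S}[fq]\ge1/2$. Equivalently,
\begin{equation}\label{eq:final}
\E_\nu[f\cdot\omega Sq]\ge\E_\nu[\omega S]/2 .
\end{equation}

\medskip\noindent{\bf Step 4: degree and norm.}
Let $\Delta=w^{1/3}m^{2/3}$. Since $m=\Theta(\ell\log\lambda)=O(w)$, we have
$$\Delta=\Theta(\log W\cdot\lambda^{1/3}\log^{2/3}\lambda),\qquad m=O(\Delta),\qquad t=\Theta(w^{2/3}m^{1/3}).$$
By (\ref{eq:few}), $\deg\omega\le mr=O(mw/t)=O(\Delta)$. By (\ref{eq:S}), $|S|=O(\Delta)$ and $\E_\nu[\omega S]\ge2^{-O(\Delta)}$. The degree bound in our use of Theorem~\ref{th:and} is $k=\Theta(\sqrt{t\ell L})=\Theta(\Delta)$, so $\deg q\le\ell+k=O(\Delta)$. Since $t/k=O(\lambda)$, inequality (\ref{eq:andnorm}) gives
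$$\|q\|\le W\cdot2^{\ell L}\cdot\lambda^{O(\Delta)}=\lambda^{O(\Delta)}.$$
Finally $\|\omega\|\le1$ and $\|S\|\le1$. Thus $\omega Sq$ has degree $O(\Delta)$ and norm $\lambda^{O(\Delta)}$. By (\ref{eq:final}), one of its monomials has correlation at least $\lambda^{-O(\Delta)}$ with $f$ in absolute value. The lemma follows for a large enough $C$.
\end{proof}

Applying the lemma to the distribution of errors gives the structural inequality.

\begin{theorem}\label{th:structure}
Let $\mu$ be $c$-bounded and let $f$ be a threshold of terms of weight $W$. Let $\lambda=2+\log(1/\eps)/\log W$, and let $d$ be given by (\ref{eq:d}). Then every bounded function $g$ satisfies
$$\E_\mu[|f-g|]\le\max\Big\{\eps,\ \lambda^{2d}\cdot\|\hat f_\mu(B_d)-\hat g_\mu(B_d)\|_\infty\Big\}.$$
Moreover, $\lambda^{2d}\le W^{O(1)}/\eps^\alpha$ for every fixed $\alpha>0$.
\end{theorem}

\begin{proof}
Suppose that $\rho=\E_\mu[|f-g|]>\eps$. The distribution $\nu=|f-g|\cdot D_\mu/\rho$ satisfies $\nu\le(2/\eps)D_\mu\le W^\lambda D_\mu$. Since $f$ is Boolean and $g$ is bounded, $f-g=f\cdot|f-g|$. For the $a\in B_d$ given by Lemma~\ref{lem:correlation}, inequality (\ref{eq:basis}) yields
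$$\rho\,\lambda^{-d}\le\rho\,|\E_\nu[f\chi_a]|=|\E_\mu[(f-g)\chi_a]|\le2^{d/2}\,\|\hat f_\mu(B_d)-\hat g_\mu(B_d)\|_\infty .$$
As $2^{d/2}\le\lambda^d$, the first claim follows. The second follows from (\ref{eq:absorb}), because $\lambda^{2d}=W^{O(\lambda^{1/3}\log^{5/3}\lambda)}$.
\end{proof}

At the other extreme, Lemma~\ref{lem:correlation} can be applied to all distributions at once.

\begin{corollary}\label{cor:ptf}
Let $f$ be a threshold of terms of weight $\poly(n)$, for instance a polynomial-size DNF. Then there is a polynomial $q$ of degree $O(n^{1/3}\log^{4/3}n)$ with $fq\ge1$ everywhere and $\|q\|\le2^{O(n^{1/3}\log^{7/3}n)}$.
\end{corollary}

\begin{proof}
Take $D_\mu$ uniform and $\lambda=2+n/\log W$. Every distribution $\nu$ then satisfies the hypothesis of Lemma~\ref{lem:correlation}. By the minimax theorem, some convex combination $q_0$ of the functions $\pm\chi_a$, $a\in B_d$, has $fq_0\ge\lambda^{-d}$ everywhere. Let $q=\lambda^dq_0$.
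\end{proof}

The degree in Theorem~\ref{th:structure} is within a factor $O(\log^{5/3}\lambda)$ of the best possible. The proof is in Appendix~\ref{sec:lower}.

\begin{theorem}\label{th:lower}
Let $s\ge2$, $2^{-s^3}\le\eps\le1/2$ and $\lambda=2+\log(1/\eps)/\log s$. There are a DNF $f$ with at most $s$ terms and a bounded function $g$ such that, over the uniform distribution, $\E[|f-g|]\ge2\eps$, and yet $f$ and $g$ have the same Fourier coefficients of every degree below some $d_0=\Omega(\log s\cdot\lambda^{1/3}/\log\lambda)$.
\end{theorem}

\begin{remark}
The function $g$ in Theorem~\ref{th:lower} is not a DNF. The theorem therefore limits the structural inequality, and methods that accept any bounded function with the right spectrum. It is not a lower bound for arbitrary reconstruction algorithms.
\end{remark}

\section{Construction of an Approximating Function}\label{sec:construct}

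We can now state the main theorem. For $s$-term DNF expressions, take $W=2s+1$.

\begin{theorem}\label{th:reconstruct}
Fix $c\in(0,1]$ and $\alpha>0$. For $W\ge2$ and $0<\eps\le1/2$, let $\lambda=2+\log(1/\eps)/\log W$, let
$$d=O\big(\log W\cdot\lambda^{1/3}\log^{2/3}\lambda\big)$$
be given by (\ref{eq:d}), and let $\gamma=\eps/(5\lambda^{2d})\ge\eps^{1+\alpha}/W^{O(1)}$. There is a randomized algorithm with the following guarantee for every $c$-bounded $\mu$ and every threshold of terms $f$ of weight $W$. Its input is $\mu,W,\eps,\delta$ and a vector with $O(1/\gamma^2)$ nonzero entries that is within $\gamma$ of $\hat f_\mu(B_d)$ in $\|\cdot\|_\infty$. It runs in time $\poly(n,W,1/\eps,\log(1/\delta))$. With probability at least $1-\delta$ it outputs a polynomial threshold function $h$ of degree at most $d$ with $\pr_\mu[h\ne f]\le\eps$.
\end{theorem}

\begin{proof}
Obtain $g$ from Theorem~\ref{th:feldman} and output $h=\sgn(g)$. Truncation does not change signs, so $h$ is the sign of a polynomial of degree at most $d$. By Theorem~\ref{th:structure},
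$$\pr_\mu[h\ne f]\le\E_\mu[|f-g|]\le\max\{\eps,5\gamma\lambda^{2d}\}=\eps .$$
The running time is polynomial because $1/\gamma\le W^{O(1)}/\eps^{1+\alpha}$.
\end{proof}

\subsection{A Construction from Random Examples}

Estimating all coefficients of degree $d$ on a set $I$ of variables takes time about $|I|^d$. To remove $\eps$ from this exponent we look for one coefficient at a time, using examples on which the current hypothesis does poorly. From here on,
$$\Gamma=W^{C_1\sqrt\lambda\log\lambda}$$
for a sufficiently large constant $C_1=C_1(c)$. Note that $W$ and $\log(1/\eps)$ are both at most $\Gamma^{O(1)}$.

\begin{lemma}\label{lem:weak}
Let $I$ be a given set of variables, let $f$ be Boolean, and let $\nu\le W^\lambda D_\mu$. Suppose that some term $T$ over $I$ has $|\E_\nu[fT]|\ge1/(2W)$. Then, from labeled examples drawn from $\nu$ and restricted to $I$, one can find $\sigma\in\{-1,1\}$ and a monomial $\chi_a$ of degree $O(\sqrt\lambda\log W)$ with $\E_\nu[f\sigma\chi_a]\ge1/\Gamma$. The procedure succeeds with probability at least $1-\delta$ and takes time $(|I|+2)^{O(\log W)}\,\Gamma^{O(1)}\,\polylog(2/\delta)$.
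\end{lemma}

\begin{proof}
We have $\nu(T)\ge1/(2W)$. So the distribution $\nu'$ obtained by conditioning $\nu$ on $T$ satisfies $\nu'\le W^{\lambda+2}D_\mu$. Call a literal \emph{frequent} if it is true with $\nu'$-probability at least $1-c/4$. All literals of $T$ are frequent.

Let $J$ be the number of frequent literals. They lie on distinct variables. By Markov's inequality, with $\nu'$-probability at least $1/3$ at most $3cJ/8$ of them are false. Under $D_\mu$ at least $cJ/2$ of them are false in expectation, so by Hoeffding's inequality the same event has probability at most $e^{-c^2J/32}$. Therefore
$$J\le J_0:=\lceil32c^{-2}\ln(3W^{\lambda+2})\rceil=\Theta(\lambda\log W).$$

In one trial, draw $b=\lceil(4/c)\ln(4|I|+4)\rceil$ examples, and let $V$ be the set of variables in $I$ on which they all agree. With probability at least $(2W)^{-b}$, all of the examples satisfy $T$. Given this, they are independent draws from $\nu'$, and the probability that some infrequent literal over $I$ is true in all of them is at most $2|I|(1-c/4)^b\le1/2$. Thus with probability at least $(2W)^{-b}/2$, the set $V$ contains the variables of $T$ and $|V|\le J_0$. Run $\lceil2(2W)^b\ln(2/\delta)\rceil$ trials and keep the sets of size at most $J_0$. Except with probability $\delta/2$, one of them contains the variables of $T$. Note that $(2W)^b=(|I|+2)^{O(\log W)}$.

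By Theorem~\ref{th:and} with $t=J_0$, the term $T$ is approximated within $1/(4W)$ by a polynomial $q$ in its own variables, of degree at most $k=\Theta(\sqrt\lambda\log W)$. Then $|\E_\nu[fq]|\ge1/(4W)$, and $\|q\|\le W^{O(\sqrt\lambda\log\lambda)}$ by (\ref{eq:andnorm}). For large enough $C_1$, some monomial of $q$ has correlation at least $2/\Gamma$ with $f$ in absolute value, and each kept set supports at most $\Gamma$ monomials of degree at most $k$. Estimate the correlations of all these monomials to within $1/(2\Gamma)$, with total failure probability $\delta/2$. Output the monomial whose estimate is largest in magnitude, together with the sign of that estimate.
\end{proof}

We combine these monomials by adding them one at a time and truncating, as in Theorem~4.1 of \citet{Fel12}. Using the logistic loss in place of the squared loss makes the number of rounds $\Gamma^{O(1)}$.

\begin{lemma}\label{lem:boost}
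Let $I$ be a given set of variables and let $f$ be Boolean. Suppose that $\pr_\mu[f\ne f']\le\eps/(16W)$ for some threshold $f'$ of terms over $I$ of weight $W$. Then from random examples one can find, with probability at least $1-\delta$, a hypothesis of error at most $\eps$, in time
$$\frac n\eps\cdot(|I|+2)^{O(\log W)}\,\Gamma^{O(1)}\,\polylog(2/\delta).$$
The hypothesis can be evaluated with $\Gamma^{O(1)}$ operations.
\end{lemma}

\begin{proof}
Let $\Phi(z)=\ln(1+e^{-z})$, $\psi(z)=-\Phi'(z)=1/(1+e^z)$ and $B=\ln(32\Gamma^2/\eps)$. We use two elementary facts:
\begin{align}
\psi(z)\le\Phi(z)&\le2(B+1)\psi(z)&&\mbox{for }|z|\le B,\label{eq:l1}\\
\Phi(z+y)&\le\Phi(z)-y\psi(z)+y^2\psi(z)&&\mbox{for }|y|\le1/2.\label{eq:l2}
\end{align}
For (\ref{eq:l1}), use $\ln(1+v)\ge v/(1+v)$. Further, $\Phi(z)\le e^{-z}\le2\psi(z)$ when $z\ge0$, while $\Phi(z)\le1+|z|$ and $\psi(z)\ge1/2$ when $z<0$. For (\ref{eq:l2}), use $\Phi''\le\psi$ and $\psi(z+y)\le e^{|y|}\psi(z)$.

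We maintain a function $h$ with values in $[-B,B]$, starting from $h=0$. Let $\rho=\E_\mu[\psi(fh)]$. Each round begins with a sampling test that stops if $\rho\le\eps/4$ and continues if $\rho\ge\eps/2$. By the multiplicative Chernoff bound, the test needs $O(\log(1/\delta')/\eps)$ examples for failure probability $\delta'$. On stopping we output $\sgn(h)$, whose error is at most $2\rho\le\eps$.

If we continue, then $\rho>\eps/4$. The distribution $\nu=\psi(fh)D_\mu/\rho$ satisfies $\nu\le(4/\eps)D_\mu\le W^\lambda D_\mu$. It can be sampled by rejection, using at most $4/\eps$ examples per draw in expectation. Since $f'$ has weight $W$, some term $T$ over $I$ has $|\E_\nu[f'T]|\ge1/W$. Also $\pr_\nu[f\ne f']\le1/(4W)$, so $|\E_\nu[fT]|\ge1/(2W)$. Lemma~\ref{lem:weak} therefore supplies $\sigma\chi_a$. We replace $h$ by $h+\sigma\chi_a/(2\Gamma)$, truncated to $[-B,B]$.

By (\ref{eq:l2}), the addition lowers $\E_\mu[\Phi(fh)]$ by at least $\rho/(2\Gamma^2)-\rho/(4\Gamma^2)=\rho/(4\Gamma^2)$. The truncation raises it by at most $\Phi(B)\le e^{-B}\le\rho/(8\Gamma^2)$. By (\ref{eq:l1}), the round multiplies $\E_\mu[\Phi(fh)]$ by at most
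$$1-\frac1{16(B+1)\Gamma^2}.$$
This potential starts at $\ln2$, and it is at least $\rho>\eps/4$ whenever we continue. Hence there are $O(B\Gamma^2\log(1/\eps))=\Gamma^{O(1)}$ rounds. Give each randomized step failure probability $\delta/\Gamma^{O(1)}$, and cut off rejection sampling accordingly. The stated bounds follow.
\end{proof}

\section{Applications to Learning DNF Expressions}\label{sec:apps}

The membership query and smoothed analysis algorithms of \citet{Fel12} use their access to the target only to collect heavy low-degree coefficients. By Theorem~\ref{th:reconstruct}, both remain polynomial when the collection stops at degree (\ref{eq:d}). We now turn to learning from random examples over a fixed product distribution, where the running time improves.

\subsection{Learning General DNF}

\begin{theorem}\label{th:dnf}
Fix $c\in(0,1]$ and $\alpha>0$, and let $n,s\ge2$. Thresholds of terms of weight $W$ are learnable to accuracy $\eps$ from random examples over every $c$-bounded product distribution in time $n^{O(\log W)}/\eps^{1+\alpha}$. In particular, $s$-term DNF expressions are learnable in time $n^{O(\log s)}/\eps^{1+\alpha}$.
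\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:boost} with $f'=f$ and with $I$ the set of all variables. Then use (\ref{eq:absorb}).
\end{proof}

\subsection{Learning Monotone DNF}

Let $f_{i,b}$ be $f$ with $x_i$ set to $b$, and let $\Inf_i(f)=\pr_\mu[f_{i,1}\ne f_{i,-1}]$. For monotone $f$ this equals $\E_\mu[f_{i,1}-f_{i,-1}]/2$. As in \citet{Ser04}, we take $I$ to be the set of influential variables. Estimating the influences directly would take at least $1/\eps^2$ examples. We reduce the variance by subtracting a hypothesis that has already been learned to accuracy $2\eps$.

\begin{theorem}\label{th:mdnf}
Fix $c\in(0,1]$ and $\alpha>0$. Monotone functions that are thresholds of terms of integer weight $W$ are learnable to accuracy $\eps$ from random examples over every $c$-bounded product distribution in time $\tilde O(n)\cdot W^{O(\log W)}/\eps^{1+\alpha}$. In particular, for $s\ge2$, monotone $s$-term DNF expressions are learnable in time $\tilde O(n)\cdot s^{O(\log s)}/\eps^{1+\alpha}$.
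\end{theorem}

\begin{proof}
We may assume that $1/\eps$ is a power of two. We learn in stages, to accuracies $1/2,1/4,\ldots,\eps$. It suffices to describe one stage, which receives a Boolean $h$ with $\pr_\mu[h\ne f]\le2\eps$ and must reach accuracy $\eps$. The first stage receives a constant $h$. Put
$$k=\lceil(2/c)\ln(64W^2/\eps)\rceil,\qquad\tau=\frac{\eps}{32W^2k}.$$

\noindent{\bf Finding the influential variables.}
For each $i$, draw independent points $x,y,z$ from $D_\mu$, where $y$ is conditioned on $y_i=1$ and $z$ on $z_i=-1$. Let
$$X_i=\tfrac12\big(h_{i,1}(x)-h_{i,-1}(x)\big)+\tfrac12\big(f(y)-h(y)\big)-\tfrac12\big(f(z)-h(z)\big).$$
Then $|X_i|\le3$, and $\E[X_i]=\Inf_i(f)$ by monotonicity. For each $b$ we have $\pr_\mu[h_{i,b}\ne f_{i,b}]\le4\eps/c$. Hence $\pr[X_i\ne0]\le\Inf_i(f)+16\eps/c$, and the variance of $X_i$ is $O(\Inf_i(f)+\eps)$.

By Bernstein's inequality, $N=O(\eps\tau^{-2}\log(2n/\delta))$ copies of each $X_i$ estimate all the influences to within $(\Inf_i(f)+\tau)/8$, except with probability $\delta$. A single pool of $O(N)$ examples supplies the copies for every $i$, again except with probability $\delta$. Since $h$ takes $\Gamma^{O(1)}$ operations to evaluate, this step takes time $\tilde O(n)\,\Gamma^{O(1)}\log(2/\delta)/\eps$.

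Let $I$ be the set of variables whose estimate is at least $\tau/2$. It contains every variable of influence at least $\tau$, and none of influence below $\tau/4$. The function $f$ has at most $W$ terms. So a variable that occurs only in terms longer than $k'$ has influence at most $W(1-c/2)^{k'}$. This is below $\tau/4$ for some $k'=O(\log(W/\eps))$. Therefore
$$|I|\le Wk'=O(\lambda W\log W).$$

\noindent{\bf The remaining variables can be fixed.}
Let $J$ be the set of variables that occur in terms of length at most $k$, so $|J|\le Wk$. Draw $x\sim D_\mu$. Obtain $x'$ from $x$ by resampling the variables in $J\setminus I$, and obtain $x''$ from $x'$ by resampling the variables outside $I\cup J$. Resampling one variable at a time shows that
$$\pr[f(x)\ne f(x')]\le Wk\tau=\eps/(32W).$$
The points $x'$ and $x''$ agree on all terms of length at most $k$. Thus $f(x')\ne f(x'')$ only if one of them satisfies a longer term, which has probability at most $2We^{-ck/2}\le\eps/(32W)$.

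Altogether $\pr[f(x)\ne f(x'')]\le\eps/(16W)$. By averaging, some fixed assignment to the variables outside $I$ restricts $f$ to a function $f'$ with $\pr_\mu[f\ne f']\le\eps/(16W)$. This $f'$ is a threshold of terms over $I$ of weight $W$.

\medskip\noindent{\bf Learning.}
Lemma~\ref{lem:boost} now gives a hypothesis of error at most $\eps$ that is evaluated with $\Gamma^{O(1)}$ operations, as the next stage requires. We have $(|I|+2)^{O(\log W)}=W^{O(\log W+\log\lambda)}$. Take $\delta$ to be a small constant divided by the number of stages. The total time is then
$$\tilde O(n)\cdot W^{O(\log W+\sqrt\lambda\log\lambda)}/\eps ,$$
and (\ref{eq:absorb}) gives the stated bound.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Alman et~al.(2025)]{ANPS25}
J.~Alman, S.~Nadimpalli, S.~Patel and R.~Servedio. DNF learning via locally mixing random walks. arXiv:2505.18839, 2025.

\bibitem[Balogh et~al.(2015)]{BMS15}
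J.~Balogh, R.~Morris and W.~Samotij. Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.}, 28, 2015.

\bibitem[Bradley and Schapire(2007)]{BS07}
J.~Bradley and R.~Schapire. FilterBoost: regression and classification on large datasets. In \emph{NIPS}, 2007.

\bibitem[Bshouty(1996)]{Bsh96}
N.~Bshouty. A subexponential exact learning algorithm for DNF using equivalence queries. \emph{Inform. Process. Lett.}, 59, 1996.

\bibitem[Buhrman et~al.(1999)]{BCWZ99}
H.~Buhrman, R.~Cleve, R.~de~Wolf and C.~Zalka. Bounds for small-error and zero-error quantum algorithms. In \emph{FOCS}, 1999.

\bibitem[De et~al.(2015)]{DDS15}
A.~De, I.~Diakonikolas and R.~Servedio. Learning from satisfying assignments. In \emph{SODA}, 2015.

\bibitem[Diakonikolas et~al.(2025)]{DKR25}
I.~Diakonikolas, D.~Kane and L.~Ren. Faster algorithms for agnostically learning disjunctions and their implications. In \emph{COLT}, 2025.

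\bibitem[Feldman(2012)]{Fel12}
V.~Feldman. Learning DNF expressions from Fourier spectrum. In \emph{COLT}, 2012. Theorem numbers refer to arXiv:1203.0594.

\bibitem[Foroughmand-Araabi and Goliaei(2026)]{FG26}
M.-H.~Foroughmand-Araabi and S.~Goliaei. Non-evolvability of monotone DNF under the uniform distribution. arXiv:2611.39749, 2026.

\bibitem[Gheorghiu(2027)]{Ghe27}
A.~Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248, 2027.

\bibitem[Heidari and Khardon(2025)]{HK25}
M.~Heidari and R.~Khardon. Learning DNF through generalized Fourier representations. arXiv:2506.01075, 2025.

\bibitem[Jackson(1997)]{Jac97}
J.~Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. \emph{J. Comput. System Sci.}, 55, 1997.

\bibitem[Kalai et~al.(2009)]{KST09}
A.~Kalai, A.~Samorodnitsky and S.-H.~Teng. Learning and smoothed analysis. In \emph{FOCS}, 2009.

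\bibitem[Klivans and Servedio(2004)]{KS04}
A.~Klivans and R.~Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. \emph{J. Comput. System Sci.}, 68, 2004.

\bibitem[Minsky and Papert(1969)]{MP69}
M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

\bibitem[O'Donnell and Servedio(2010)]{OS10}
R.~O'Donnell and R.~Servedio. New degree bounds for polynomial threshold functions. \emph{Combinatorica}, 30, 2010.

\bibitem[Saxton and Thomason(2015)]{ST15}
D.~Saxton and A.~Thomason. Hypergraph containers. \emph{Invent. Math.}, 201, 2015.

\bibitem[Servedio(2004)]{Ser04}
R.~Servedio. On learning monotone DNF under product distributions. \emph{Inform. and Comput.}, 193, 2004.

\bibitem[Valiant(1984)]{Val84}
L.~Valiant. A theory of the learnable. \emph{Comm. ACM}, 27, 1984.

\bibitem[Verbeurgt(1990)]{Ver90}
K.~Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. In \emph{COLT}, 1990.

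\end{thebibliography}

\appendix
\section{Proof of the Lower Bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
If $\lambda<4$, let $f$ be the parity of $\lfloor\log s\rfloor+1$ variables, which has a DNF with at most $s$ terms, and let $g=0$.

Otherwise put
$$m=\big\lfloor((\lambda-2)/2)^{1/3}\big\rfloor\ge1,\qquad k=\big\lfloor\log s/\log(m+1)\big\rfloor .$$
The assumption $\eps\ge2^{-s^3}$ gives $m<s$, so $k\ge1$. For $1\le i\le k$ and $0\le j\le m$, let $A_{i,j}$ be the AND of its own block of $m^2$ variables. The number of variables is
$$n=k(m+1)m^2\le2m^3\log s\le\log(1/\eps).$$
Let $f$ be the OR, over all $z\in\{0,\ldots,m\}^k$ with even coordinate sum, of the terms $A_{1,z_1}\wedge\cdots\wedge A_{k,z_k}$. It has at most $(m+1)^k\le s$ terms.

Define a distribution $\nu$ as follows. Choose $z_1,\ldots,z_k$ independently from the binomial distribution with parameters $m$ and $1/2$. Then, independently in each block $(i,j)$, make a uniformly random set of exactly $(z_i-j)^2$ variables false. The block $A_{i,j}$ is true exactly when $z_i=j$, and so $f(x)=(-1)^{z_1+\cdots+z_k}$.

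Consider a monomial of degree $r$ within one block. Its average over the assignments with exactly $y$ false variables is a polynomial in $y$ of degree at most $r$. Hence, if $\chi_a$ has degree less than $km/2$, then $\E_\nu[\chi_a\mid z]$ is a polynomial in $z$ of total degree less than $km$. In every monomial of this polynomial, some $z_i$ has an exponent $r<m$. For such $r$,
$$\E[(-1)^{z_i}z_i^r]=2^{-m}\sum_{j=0}^m(-1)^j\binom mj j^r=0 .$$
By the independence of the $z_i$, it follows that $\E_\nu[f\chi_a]=0$.

Let $g(x)=f(x)(1-2\nu(x))$, which is bounded. Over the uniform distribution,
$$\E[|f-g|]=2^{1-n}\ge2\eps\qquad\mbox{and}\qquad\hat f(a)-\hat g(a)=2^{1-n}\,\E_\nu[f\chi_a].$$
The coefficients therefore agree in all degrees below $d_0=km/2=\Omega(\log s\cdot\lambda^{1/3}/\log\lambda)$.
\end{proof}

\end{document}
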